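# Quantization with Guaranteed Recall on Arbitrary Datasets for Smoothed Nearest Neighbor Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantization methods for nearest neighbor search are judged by their *recall*, but their guarantees concern the error of estimated distances. Such guarantees imply high recall only when the distances are well separated. In this paper, we bound the recall directly, with no assumption on the geometry of the data. Consider any $n$ distinct $D$-dimensional vectors with $w$-bit integer coordinates, and a query that is an arbitrary vector plus Gaussian noise of relative magnitude $\rho$. For $\delta\ge 2e^{-D/2}$, we show that

$$\log_2\frac1{\rho\delta}+\frac12\log_2\ln\frac{en}{K}+O(1)$$

bits per dimension, plus $O(\log n)$ words per vector, suffice to retrieve the exact $K$ nearest neighbors with expected recall $1-\delta$ and no re-ranking. The code is built in expected polynomial time. A query takes one scan of the code and one sparse linear solve. For constant $\rho$, we prove that no data structure does better by more than $O(1)$ bits per dimension, provided that $w\ge C\log(nD/\delta)$, $D\ge Cw\log n$ and $K/n\le\delta\le1/\log\log n$, where $C$ is an absolute constant.

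## 1 Introduction

The vectors in a vector database usually take most of its memory. They are therefore compressed, for example by product quantization [14] or RaBitQ [12]. If the raw vectors are discarded, a nearest neighbor (NN) query has to be answered from the codes alone. The quality of the answer is measured by its recall, the fraction of the true $K$ nearest neighbors that it contains.

Gao et al. [11] study this setting. They extend RaBitQ to $B$ bits per dimension and show that its inner product error has the optimal order identified by Alon and Klartag [1]. They also observe that 4, 5 and 7 bits give recall above 90%, 95% and 99% on every dataset they test. This suggests a law in which each further bit roughly halves the number of missed neighbors, whatever the data.

Their error bound does not imply such a law. An arbitrarily small error changes the answer when two candidates are almost tied, and a dataset may have near-ties for nearly every query. Recent analyses of retrieval quality accordingly take the distribution of margins as an input [22] or measure it on sample queries [20]. This leaves a basic question: *how many bits per dimension guarantee recall $1-\delta$ on every dataset?*

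Since a worst-case query can lie arbitrarily close to a tie, we use smoothed analysis [19]. The data and the center of the query are arbitrary, and only the query carries Gaussian noise. Even in this model, the direct approach of preserving every pairwise comparison takes order $\log n$ bits per dimension (Section 3.1). This is no asymptotic saving when the coordinates have $O(\log n)$ bits.

We reduce the dependence on $n$ to $\frac12\log_2\log n$. The method quantizes the vectors jointly, so that vectors which are hard to tell apart receive nearly equal errors. It fits one weighted graph to the data by maximizing a determinant. The effective resistances of this graph tell us how much error each pair of vectors tolerates. Its Laplacian tells us how well each vector is predicted by the others. A determinant inequality shows that, in total, the extra precision needed for near-ties is paid for by better prediction.

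Our contributions are as follows.

1. We give a polynomial-time quantization method with an unbiased estimator and a recall guarantee for smoothed queries on every dataset of distinct integer vectors (Theorem 3.5). The encoder knows neither $K$ nor the query distribution.
2. We prove a lower bound for all data structures (Theorem 3.6). For constant relative noise and the parameter range in the abstract, the two bounds differ by $O(1)$ bits per dimension (Corollary 4.1).
3. We show that every point set has approximate tangent spaces of dimension $O(\log n)$ (Lemma 3.3). This reduces the fitted graph to $O(\log n)$ neighbors per vector.

The results are theoretical. The constants in the proofs are large, and we make no claim about empirical performance.

Section 2 defines the problem. Section 3 presents the method and the theorems, and Section 4 applies them. Sections 5 and 6 discuss related work and open questions. The proofs are in the appendix.

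## 2 Preliminaries

### 2.1 Smoothed NN Query

The data are $n\ge2$ distinct vectors $x_1,\dots,x_n\in\mathbb Z^D$ whose coordinates have absolute value at most $2^w$. They form the rows of a matrix $X$. A *word* has $\omega=w+\lceil\log_2(nD)\rceil$ bits.

Given a query $q$ and offsets $b\in\mathbb R^n$, the *scores* are $f=Xq+b$. Euclidean search corresponds to $b_i=-\|x_i\|^2/2$, and inner product search to $b=0$. Fix $1\le K<n$. Let $S(f)$ be the set of indices of the $K$ largest scores, with ties broken by index, and let

$$\Delta(f,\hat f)=|S(f)\setminus S(\hat f)|=\tfrac12|S(f)\triangle S(\hat f)|.$$

Ranking by estimated scores $\hat f$ has recall $1-\Delta(f,\hat f)/K$. The function $\Delta$ satisfies the triangle inequality.

A *smoothed query* is $q=q_0+\sigma g$, where $q_0\in\mathbb R^D$ is arbitrary, $\sigma>0$ and $g\sim N(0,I_D)$. Its *relative noise* is

$$\rho=\frac{\sigma\sqrt D}{\|q_0\|+\sigma\sqrt D}\in(0,1].$$

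The data structure sees only $q$, and recall is measured against the exact neighbors of $q$.

### 2.2 Laplacians and Rounding

We write $M_i$ for row $i$ of a matrix $M$, and $\|M\|_{2,1}=\sum_i\|M_i\|$. The *Laplacian* with symmetric weights $\kappa_{ij}\ge0$ is $L=\sum_{i<j}\kappa_{ij}(e_i-e_j)(e_i-e_j)^\top$. Thus $(LX)_i=\sum_j\kappa_{ij}(x_i-x_j)$ is a scaled error of predicting $x_i$ by an average of its neighbors. For any vectors $y_i$,

$$\sum_{i<j}\kappa_{ij}\langle x_i-x_j,y_i-y_j\rangle=\sum_i\langle (LX)_i,y_i\rangle. \tag{1}$$

For $\eta>0$, let $\eta'$ be the largest power of two not exceeding $\eta$. The operation $\operatorname{round}_\eta$ moves each coordinate, independently and without bias, to one of the two adjacent multiples of $\eta'$.

An integer vector $c\in\mathbb Z^D$ is stored with a Golomb–Rice code. Put $r=\lceil\log_2(1+\|c\|/\sqrt D)\rceil$. For each coordinate, store its sign, its $r$ low bits, and the remaining quotient in unary. The quotients sum to at most $\|c\|_1/2^r\le D$. Apart from the header $r$, the length is at most

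$$D\bigl(\log_2(1+\|c\|/\sqrt D)+4\bigr). \tag{2}$$

## 3 Quantizing for Recall

### 3.1 Motivations and Overview

Two examples show why error bounds do not control recall.

First, let the data consist of far-apart pairs of near-duplicates. For $K=1$, the query must decide between the two members of a pair. An additive error bound says nothing about this decision until the error is smaller than the difference of their scores.

Second, suppose that every difference $x_i-x_j$ is preserved up to a relative error $\epsilon$. This handles near-duplicates. However, rotating a regular $n$-gon by $2\pi/n$ changes each difference by a relative amount of at most $2\pi/n$, and it changes the index of the NN for almost every query. A guarantee of this kind therefore needs $\epsilon=O(1/n)$, which corresponds to order $\log n$ bits per dimension.

Both datasets are easy to predict. A near-duplicate is close to its partner, and a vertex of the polygon is close to the midpoint of its neighbors. Our method rests on the fact that sensitivity to errors always comes with such predictability. We construct a matrix $H$ that shapes the errors and a sparse matrix $A$ that performs the prediction.

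### 3.2 Quantizing Data Vectors

#### 3.2.1 Fitting a Graph

Let $\Gamma$ be the smallest power of two with $\Gamma\ge\max_i\|x_i\|$. Consider the convex program

$$\text{maximize }\ \ln\det(I/\Gamma+L)\quad\text{over Laplacians }L\text{ with }\|LX\|_{2,1}\le n. \tag{3}$$

Let $L$ be a feasible point whose value is within $1/10$ of the optimum. Define

$$G=(I/\Gamma+L)^{-1},\qquad R_{ij}=(e_i-e_j)^\top G(e_i-e_j).$$

The $R_{ij}$ are the effective resistances of the graph after each vertex is joined to a ground vertex with weight $1/\Gamma$. Near-optimality makes them control every other Laplacian as well.

**Lemma 3.1.** *Such an $L$ can be found in polynomial time, and $1/(2n\Gamma)\le R_{ij}\le2\Gamma$ for $i\ne j$. Every Laplacian $L'$, with weights $\kappa'_{ij}$, satisfies*

$$\sum_{i<j}\kappa'_{ij}R_{ij}\le2\|L'X\|_{2,1}. \tag{4}$$

In the analysis, $\kappa'_{ij}$ will be the rate at which $i$ and $j$ exchange places at rank $K$. Gaussian integration by parts bounds $\|L'X\|_{2,1}$ for this choice.

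#### 3.2.2 Shaping the Errors

For each integer $\ell$, let $\Pi_\ell$ be the partition of $[n]$ into the components of the graph $\{ij:R_{ij}\le2^\ell\}$. Whenever a part of $\Pi_\ell$ is the union of $r\ge2$ parts of $\Pi_{\ell-1}$, select any $r-1$ of them. Call each selected part $v$ a *cluster* of scale $s_v=2^\ell$. Add the root cluster $[n]$ with scale $\Gamma$.

There are $n$ clusters in total. Let $H$ be the $n\times n$ matrix with columns $s_v\mathbf 1_v$, and let $\operatorname{sep}(i,j)$ be the set of clusters containing exactly one of $i$ and $j$.

**Lemma 3.2.**

*(a) $|\det H|\cdot\det(I/\Gamma+L)\ge1$.*

*(b) For $i\ne j$, the set $\operatorname{sep}(i,j)$ is nonempty, has at most two clusters of each scale, and satisfies $\sum_{v\in\operatorname{sep}(i,j)}s_v\le8R_{ij}$.*

*(c) All scales lie in $[1/(2n\Gamma),4\Gamma]$. Each row of $H$ has $\ell_1$ norm at most $9\Gamma$, and each entry of $H^{-1}$ has absolute value at most $2n\Gamma$.*

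#### 3.2.3 Making the Predictor Sparse

The graph may have too many edges to store. Sampling edges is not enough, because $(LX)_i$ can be small through the cancellation of large terms. The next lemma shows that, in aggregate, large cancellations occur in only a few directions at each point.

**Lemma 3.3.** *For any distinct $x_1,\dots,x_n\in\mathbb R^D$, there are subspaces $U_i$ of dimension at most $4\ln n$ such that every Laplacian $L'$ satisfies*

$$\sum_i\sum_j\kappa'_{ij}\operatorname{dist}(x_i-x_j,U_i)\le2\sqrt{2\ln n}\,\|L'X\|_{2,1}.$$

We preserve these few directions exactly and approximate the rest.

**Lemma 3.4.** *In polynomial time one can find a strictly row diagonally dominant matrix $A$, with $O(\log n)$ nonzero entries per row and $O(\omega)$ bits per entry, such that*

$$|\det(AH)|\ge1,\qquad\|AX\|_{2,1}+\|AH\|_{2,1}=O(n),\qquad\|A^{-1}\|_{\infty\to\infty}\le\Gamma.$$

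#### 3.2.4 Computing the Quantization Codes

The code has two parts. The first quantizes the prediction errors $AX$ with $O(1)$ bits per dimension on average. It feeds each rounding error into the later rows, so that $A^{-1}$ does not amplify it. The second spends $B$ more bits per dimension on the remainder, in the basis $H$.

**Algorithm 1: Quantize.** The input is $X$ and $B$.

1. Compute $H$, $A$ and $Y=AX$. Factor $AH=FQ$, where $Q$ is orthogonal and $F$ is lower triangular with positive diagonal.
2. For $i=1,\dots,n$, set
$$T_i=Y_i+\sum_{k<i}F_{ik}E_k,\qquad \hat Y_i=\operatorname{round}_{F_{ii}/\sqrt D}(T_i),\qquad E_i=\frac{\hat Y_i-T_i}{F_{ii}}.$$
3. If the integer codes of $\hat Y$ take more than $C_0nD$ bits, repeat Step 2. Here $C_0$ is a sufficiently large absolute constant.
4. Set $Z=H^{-1}(X-A^{-1}\hat Y)$ and $\hat Z=\operatorname{round}_{2^{-B}/\sqrt D}(Z)$.
5. Store $\hat Y$, $\hat Z$, $A$, the tree of clusters with their scales, and the numbers $\|x_i\|^2$.

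### 3.3 Computing the Estimator

The code represents the matrix $\hat X=A^{-1}\hat Y+H\hat Z$. By Step 4,

$$\hat X-X=H(\hat Z-Z), \tag{5}$$

so $\mathbb E\hat X=X$. The matrix $\hat X$ is never formed. We estimate the scores by

$$\hat f=A^{-1}(\hat Yq)+H(\hat Zq)+b.$$

Computing $\hat Yq$ and $\hat Zq$ takes one scan of the integer codes. Multiplication by $H$ takes $O(n)$ operations on the tree. What remains is one linear system in $A$.

Row diagonally dominant systems can be solved in time nearly linear in their number of nonzero entries, with polylogarithmic dependence on the condition number and the inverse accuracy [7]. Our analysis tolerates an error of $2^{-B}\|q\|\min_vs_v/\sqrt D$ in each score. The solve therefore takes $n\omega^{O(1)}$ time.

### 3.4 Summary and Theoretical Analysis

We count time in arithmetic operations and space in bits. We may assume $B\le w$, since otherwise the raw vectors fit in the space allowed.

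**Theorem 3.5.** *For every dataset as in Section 2.1 and every integer $0\le B\le w$, Algorithm 1 runs in expected polynomial time and outputs a code of at most*

$$nD\,(B+O(1))+O(n\omega\log n)$$

*bits. For every fixed $K$, $b$, $q_0$ and $\sigma>0$, the smoothed query $q=q_0+\sigma g$ satisfies*

$$\frac1K\,\mathbb E\,\Delta(Xq+b,\hat Xq+b)\le\frac{C\,2^{-B}}{\rho}\sqrt{\ln\frac nK}+e^{-D/2}. \tag{6}$$

*Here $C$ is an absolute constant, and the expectation is over $g$ and the rounding.*

The right side of (6) involves no margin, aspect ratio or intrinsic dimension. The factor $\sqrt{\ln(n/K)}$ is necessary, already for queries with $q_0=0$.

**Theorem 3.6.** *There is an absolute constant $C$ with the following property. Let $0<\delta<1$, $D\ge C\ln^2(en/K)$ and $w\ge C\log_2(nD/\delta)$. Suppose that a data structure, possibly with free shared randomness, uses at most $\mathcal S$ bits. Suppose that it has expected Euclidean recall at least $1-\delta$ on every dataset for $q\sim N(0,\sigma^2I)$ and every $\sigma>0$. Then*

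$$\frac{\mathcal S}{nD}\ge\Bigl(1-\frac1D-\frac Kn-C\delta\Bigr)\Bigl(\log_2\frac1\delta+\frac12\log_2\ln\frac{en}K\Bigr)-C.$$

## 4 Applying the Method to In-Memory Search

### 4.1 The Trade-Off between Space and Recall

For $\delta\ge2e^{-D/2}$, choose $B$ so that the first term of (6) is at most $\delta/2$. This gives the upper bound in the abstract. Combining it with Theorem 3.6 determines the trade-off.

**Corollary 4.1.** *Fix $\rho_0\in(0,1]$. Let $n\ge16$, $w\ge C\log_2(nD/\delta)$, $D\ge Cw\log_2n$ and $K/n\le\delta\le1/\log_2\log_2n$, for a sufficiently large constant $C$. Consider data structures with expected Euclidean recall $1-\delta$ on every dataset and every smoothed query with $\rho\ge\rho_0$. Their least possible number of bits per dimension, including all side information, is*

$$\log_2\frac1\delta+\frac12\log_2\ln\frac{en}K\pm O_{\rho_0}(1).$$

Indeed, the conditions give $\omega\log n=O(D)$, so the side information takes $O(1)$ bits per dimension. They also imply that the first factor in Theorem 3.6 loses only $O(1)$ bits.

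### 4.2 Other Queries

The freedom in $q_0$ and $b$ gives further guarantees for the same code.

*Mixtures.* We may average (6) over $q_0$. This covers any mixture of Gaussians whose covariances are at least $\sigma^2I$, with $1/\rho$ replaced by its mean.

*Attribute filters.* Fix a set of at least $K$ vectors, and let the offsets of all other vectors tend to $-\infty$. Then (6) holds for search restricted to this set, which the encoder need not know.

*Softmax.* Take $K=1$ and add independent Gumbel variables of scale $\theta$ to $b$. The maximizer is then a sample from $\operatorname{softmax}(f/\theta)$. Using the same variables for $f$ and $\hat f$ couples the two samples. Hence (6) also bounds the expected total variation distance between $\operatorname{softmax}(f/\theta)$ and $\operatorname{softmax}(\hat f/\theta)$, for every $\theta>0$.

## 5 Related Work

**Quantization.** RaBitQ and its extension [11, 12], EDEN [21], TurboQuant [23] and DASHQuant [9] bound the reconstruction or inner product error of each vector. Our second stage follows [11] in estimating scores without bias from integer codes. Error feedback through a triangular factor is Babai's algorithm [3]. It is used for neural network weights in [10], and with unequal step sizes in [17]. We apply it across the vectors of a database.

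**Guarantees for NN queries.** Indyk and Wagner [13] return a $(1+\epsilon)$-approximate neighbor using $O(\epsilon^{-2}\log n\log(1/\epsilon))$ bits per point, for polynomially bounded coordinates. Their queries are not smoothed, but an approximate neighbor need not be a true one. Our cluster tree resembles theirs, with resistance in place of Euclidean distance. Xiao and Cao [22] bound the probability of a wrong comparison through the probability of a small margin, and point out that correlated errors cancel. Tepper, Teofili and Veasey [20] predict recall from sample queries. We know of no earlier bound that gives constant recall under constant relative noise, on arbitrary data, with $o(\log n)$ bits per dimension.

**Laplacians and Gaussian geometry.** Laplacian coordinates are quantized in mesh compression [18]. Daitch, Kelner and Spielman [8] fit a graph to vectors by minimizing $\|LX\|_F$. The optimality argument behind (4) is that of D-optimal design [15]. Smoothing a maximizer by random perturbation is standard [6]. Our factor $\sqrt{\log n}$ is related to Nazarov's bound on the Gaussian surface area of polytopes (see [16]). Lemma 3.3 uses power diagrams with prescribed cell measures [2]. The rounding in Appendix B combines Maurey's approximation with exact constraints, in the spirit of [4].

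## 6 Conclusion

For smoothed queries, every dataset of distinct integer vectors can be quantized with guaranteed recall. The code length per dimension grows only doubly logarithmically in $n$, apart from $O(\log n)$ words per vector. In the range of Corollary 4.1, the total is optimal up to an additive constant.

Several questions remain open. (1) The proof gives $C\le2^{18}$ in (6), so much sharper constants are needed at practical bit widths. (2) We have not shown that the term $\log_2(1/\rho)$ is optimal as $\rho\to0$. (3) The code is static and a query scans all of it. It would be useful to support updates, and to score only the candidates proposed by an index.

# Appendix

## A The Proofs of Lemmas 3.1 and 3.2

**Proof of Lemma 3.1.** Distinct integer vectors are at distance at least 1. So (1) with $y_i=x_i$ gives $\sum_{i<j}\kappa'_{ij}\le\Gamma\|L'X\|_{2,1}$ for every Laplacian $L'$. In particular, feasible weights sum to at most $n\Gamma$. Conversely, all weights in $[0,1/(2n\Gamma)]$ are feasible. The objective is concave with partial derivatives at most $2\Gamma$, so the ellipsoid method finds $L$ in polynomial time. The eigenvalues of $I/\Gamma+L$ lie in $[1/\Gamma,3n\Gamma]$, which gives the bounds on $R_{ij}$.

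Let $L_*$ be optimal and put $G_*=(I/\Gamma+L_*)^{-1}$. First-order optimality gives, for every feasible $L'$,

$$\operatorname{tr}(G_*L')\le\operatorname{tr}(G_*L_*)\le n.$$

The eigenvalues $\mu_k>0$ of $G_*G^{-1}$ satisfy

$$\sum_k(\mu_k-1)=\operatorname{tr}\bigl(G_*(L-L_*)\bigr)\le0,\qquad\sum_k\ln\mu_k\ge-\tfrac1{10}.$$

Each of the nonnegative numbers $\mu_k-1-\ln\mu_k$ is therefore at most $1/10$. This forces $\mu_k\ge1/2$, so $G\preceq2G_*$. Hence $\sum_{i<j}\kappa'_{ij}R_{ij}=\operatorname{tr}(GL')\le2n$ for every feasible $L'$. Scaling gives (4). ∎

**Proof of Lemma 3.2.** The indicator of an unselected part is the indicator of its parent minus those of its selected siblings. Descending from the root, we write each $e_i$ as a combination of the $\mathbf 1_v$ with coefficients in $\{0,\pm1\}$. So the $\mathbf 1_v$ form a basis of $\mathbb Z^n$, and $|\det H|=\prod_vs_v$. Moreover, row $v$ of $H^{-1}$ has entries in $\{0,\pm1/s_v\}$.

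(a) When $r$ parts merge at level $\ell$, connect them by $r-1$ edges of resistance at most $2^\ell$. All these edges form a spanning tree. The vector $e_1$ and the vectors $e_i-e_j$ of the tree edges form a basis of $\mathbb Z^n$. Hadamard's inequality for $G$ in this basis gives

$$\det G\le G_{11}\prod_{ij\text{ in the tree}}R_{ij}\le\prod_vs_v,$$

where we used $G_{11}\le\Gamma$.

(b) The set is nonempty because $H$ is invertible. A cluster of scale $2^\ell$ in $\operatorname{sep}(i,j)$ is a part of $\Pi_{\ell-1}$ containing exactly one of $i$ and $j$. There are at most two such parts, and if one exists then $2^\ell<2R_{ij}$. Summing the geometric series gives the bound.

(c) A merge at level $\ell$ requires some $R_{ij}\in(2^{\ell-1},2^\ell]$, which bounds the scales and the entries of $H^{-1}$. Each index lies in at most one non-root cluster of each scale. So a row of $H$ sums to at most $\Gamma+8\Gamma$. ∎

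## B The Proofs of Lemmas 3.3 and 3.4

**Proof of Lemma 3.3.** Let $\gamma$ be the standard Gaussian measure. Consider the function

$$h\mapsto\mathbb E\max_i\bigl(\langle x_i,g\rangle+h_i\bigr)-\frac1n\sum_ih_i,\qquad h\in\mathbb R^n.$$

It is convex, and it is differentiable because ties have probability zero. It is unchanged when a constant is added to $h$, and it is at least $\max_ih_i-\frac1n\sum_ih_i$. Hence it has a minimizer $h$. At this minimizer, each of the convex cells

$$V_i=\{g:\langle x_i-x_j,g\rangle+h_i-h_j\ge0\text{ for all }j\}$$

has measure $1/n$.

Let $\nu_i$ be $\gamma$ conditioned on $V_i$. Let $m_i$ be its mean, and let $\lambda_1,\dots,\lambda_D$ be the eigenvalues of its covariance. Since a Gaussian maximizes entropy for a given covariance,

$$\ln n=\mathrm{KL}(\nu_i\,\|\,\gamma)\ge\frac12\|m_i\|^2+\frac12\sum_k(\lambda_k-1-\ln\lambda_k).$$

Thus $\|m_i\|\le\sqrt{2\ln n}$. All terms of the sum are nonnegative, and a term with $\lambda_k\le1/4$ is at least $1/2$. So there are at most $4\ln n$ such eigenvalues. Let $U_i$ be the span of their eigenvectors.

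Under $\nu_i$, the variable $\langle x_i-x_j,g\rangle+h_i-h_j$ is nonnegative. For $j\ne i$, it has a log-concave density by Prékopa's theorem. Such a variable has an increasing failure rate, so its standard deviation is at most its mean [5]. Therefore

$$\tfrac12\operatorname{dist}(x_i-x_j,U_i)\le\langle x_i-x_j,m_i\rangle+h_i-h_j.$$

Multiply by $\kappa'_{ij}$ and sum over ordered pairs. The terms in $h$ cancel by symmetry of the weights. The right side becomes $\sum_i\langle(L'X)_i,m_i\rangle\le\sqrt{2\ln n}\,\|L'X\|_{2,1}$. ∎

**Lemma B.1.** *Let weights $\kappa_j\ge0$, vectors $v_j$, and at most $k$ linear functionals of the weights be given, where $k\ge1$. Put $\Theta=\sum_j\kappa_j\|v_j\|$. In polynomial time one can find weights $\tilde\kappa_j\ge0$, of which $O(k)$ are nonzero, that preserve the functionals and satisfy $\|\sum_j(\tilde\kappa_j-\kappa_j)v_j\|\le\Theta\sqrt{2/k}$.*

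*Proof.* Discard the indices with $\kappa_j=0$. Among those with $v_j=0$, Carathéodory's theorem leaves at most $k$ nonzero weights. For the other indices, put $u_j=v_j/\|v_j\|$ and use the variables $z_j=k\kappa_j\|v_j\|/\Theta$, which sum to $k$. We keep their integer parts and change their fractional parts $y_j$, starting from $y^0$. Let $e=\sum_j(y_j-y_j^0)u_j$.

Suppose that $r>2k+4$ of the $y_j$ lie in $(0,1)$. Consider the directions $\theta$ supported on these indices that preserve the functionals and $\sum_jy_j$, and that satisfy $\sum_j\theta_ju_j\perp e$. They form a space of dimension at least $r/2$. The Gram matrix of these $u_j$ has trace $r$. So the space contains a unit vector $\theta$ with $\|\sum_j\theta_ju_j\|^2\le2$. Choose its sign so that $\langle\theta,y\rangle\ge0$, and move along it until another $y_j$ reaches 0 or 1.

A step of length $t$ increases $\|e\|^2$ by at most $2t^2$ and $\|y\|^2$ by at least $t^2$. At the end, $\|e\|^2\le2\|y\|^2\le2k$. The new $z_j$ sum to $k$ and at most $2k+4$ of them are not integers, so at most $3k+4$ are nonzero. The error in the original variables is $\Theta\|e\|/k$. ∎

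**Proof of Lemma 3.4.** Let $\kappa_{ij}$ be the weights of $L$. We first find subspaces efficiently. For each $i$, solve to additive error 1 the convex program

$$\text{minimize }\sum_j\kappa_{ij}\|P(x_i-x_j)\|\quad\text{subject to }0\preceq P\preceq I,\quad\operatorname{tr}(I-P)\le4\ln n.$$

Let $U_i'$ be spanned by the eigenvectors of $P$ with eigenvalue below $1/2$. Then $\dim U_i'\le8\ln n$, and $\operatorname{dist}(y,U_i')\le2\|Py\|$ for all $y$. The projection onto $U_i^\perp$ is feasible. So by Lemma 3.3, the numbers $\Theta_i=\sum_j\kappa_{ij}\operatorname{dist}(x_i-x_j,U_i')$ sum to $O(n\sqrt{\ln n})$.

Start with $A=I/\Gamma+L$, whose row $i$ is $e_i/\Gamma+\sum_j\kappa_{ij}(e_i-e_j)$. We change the weights of one row at a time, without keeping symmetry. For row $i$, apply Lemma B.1 with $k=\lceil8\ln n\rceil+2$ and with $v_j$ the component of $x_i-x_j$ orthogonal to $U_i'$. Preserve the following quantities:

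- the projection of $\sum_j\kappa_{ij}(x_i-x_j)$ onto $U_i'$;
- the sum $\sum_j\kappa_{ij}R_{ij}$;
- the determinant of the current matrix, which is affine in the weights of row $i$.

The resulting matrix has $O(\log n)$ entries per row and the same determinant as $I/\Gamma+L$. By Lemma B.1 and Lemma 3.2(b, c),

$$\|(AX)_i\|\le1+\|(LX)_i\|+\Theta_i\sqrt{2/k},\qquad\|(AH)_i\|\le9+8\sum_j\kappa_{ij}R_{ij}.$$

Both bounds sum to $O(n)$, the second by (4) with $L'=L$. By (4) and the lower bound on $R_{ij}$, every new weight is at most $4n^2\Gamma$.

Finally, round the weights *up* to multiples of a power of two in $[1/(2n\Gamma),1/(n\Gamma)]$. Each entry then has $O(\omega)$ bits, and each row norm above changes by $O(1)$. By the directed matrix-tree theorem, $\det A$ is a polynomial in the weights and $1/\Gamma$ with nonnegative coefficients, so it does not decrease. Lemma 3.2(a) now gives $|\det(AH)|\ge1$.

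If $z_i$ is an entry of largest absolute value in a vector $z$, then $|(Az)_i|\ge|z_i|/\Gamma$. This bounds $A^{-1}$. ∎

## C The Proof of Theorem 3.5

### C.1 The Length of the Code

Put $M=AH$. Step 2 gives $\hat Y-Y=FE$ and $\|E_i\|\le1$. In one run of this step, the $E_i$ are martingale differences. Hence

$$\mathbb E\|\hat Y_i-Y_i\|^2\le\|F_i\|^2=\|M_i\|^2.$$

The integer vector representing $\hat Y_i$ has norm at most $2\sqrt D\,\|\hat Y_i\|/F_{ii}$. We also have $F_{ii}\le\|M_i\|$ and $\prod_iF_{ii}=|\det M|\ge1$. By Jensen's inequality and Lemma 3.4,

$$\mathbb E\sum_i\log_2\Bigl(1+\frac{2\|\hat Y_i\|}{F_{ii}}\Bigr)\le\sum_i\log_2\bigl(2\|Y_i\|+3\|M_i\|\bigr)-\log_2|\det M|\le O(n).$$

By (2) and Markov's inequality, Step 3 accepts with probability at least $1/2$.

On every run, $Z=-M^{-1}FE=-Q^\top E$. So $\sum_v\|Z_v\|^2\le n$, and therefore $\sum_v\|Z_v\|\le n$. By (2) and concavity, the length of $\hat Z$ is at most

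$$D\sum_v\bigl(\log_2(2+2^{B+1}\|Z_v\|)+4\bigr)\le nD(B+6).$$

The bounds on $A^{-1}$ and $H^{-1}$ give $F_{ii}\ge1/\|M^{-1}\|\ge2^{-O(\omega)}$. Thus every step size, header and stored integer fits in $O(1)$ words. The matrix $A$, the tree and the norms take $O(n\omega\log n)$ bits.

### C.2 The Recall

Put $\tau=2^{-B}(\|q_0\|+2\sigma\sqrt D)/\sqrt D$, so that $\tau\le2^{1-B}\sigma/\rho$. We compare the rounding error with an auxiliary noise whose law does not depend on $g$. Let the $\Lambda_v$ be independent with density $\frac12e^{-|z|}$, and define

$$W=20\tau H\Lambda,\qquad\Psi(f)=\mathbb E_W\,\mathbf 1_{S(f+W)}\in[0,1]^n.$$

Since $H$ is invertible, $W$ has a density with an integrable weak gradient. So $\Psi$ is continuously differentiable with a bounded Jacobian $J(f)$.

**Lemma C.1.** *Each $J(f)$ is a Laplacian, and $\bar J=\mathbb E_g\,J(Xq+b)$ satisfies*

$$\|\bar JX\|_{2,1}\le\frac K\sigma\sqrt{2\ln\frac nK}.$$

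*Proof.* The map $\Psi$ is the gradient of the expected sum of the $K$ largest entries of $f+W$, so $J(f)$ is symmetric. Increasing $f_j$ cannot bring another index into the top $K$, so the off-diagonal entries are nonpositive. Adding a constant to $f$ changes nothing, so the rows sum to zero.

Write $\Psi_i=\Psi_i(Xq+b)$ and $p_i=\mathbb E\Psi_i$, so that $\sum_ip_i=K$. Gaussian integration by parts gives

$$\sigma(\bar JX)_i=\mathbb E[\Psi_i\,g].$$

For a unit vector $u$ and $\lambda>0$, Jensen's inequality under the measure $\Psi_i\,d\gamma/p_i$ gives

$$\exp\bigl(\lambda\,\mathbb E[\Psi_i\langle u,g\rangle]/p_i\bigr)\le e^{\lambda^2/2}/p_i.$$

Optimizing $\lambda$ yields $\|\mathbb E[\Psi_ig]\|\le p_i\sqrt{2\ln(1/p_i)}$. Sum over $i$ and apply Jensen's inequality with the weights $p_i/K$. ∎

**Lemma C.2.** *Fix $f$ with distinct entries, and let $\kappa_{ij}(f)$ be the weights of $J(f)$. Let the $\zeta_v$ be independent, with $\mathbb P\{|\zeta_v|>s\tau\}\le2e^{-2s^2}$ for all $s>0$. If $\|\hat f-f-H\zeta\|_\infty\le\tau\min_vs_v$, then*

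$$\mathbb E\,\Delta(f,\hat f)\le30720\,\tau\sum_{i<j}\kappa_{ij}(f)R_{ij}.$$

*Proof.* **Step 1: charge each miss to one cluster.** For a vector $a$ of positive integers indexed by the clusters, put

$$P_{ij}(a)=\max_{v\in\operatorname{sep}(i,j)}s_va_v.$$

Call a pair $i\in S(f)$, $j\notin S(f)$ *close* if $f_i-f_j\le9\tau P_{ij}(a)$. Let $m(a)$ be the largest number of disjoint close pairs. It is nondecreasing in each $a_v$.

Take $a_v=\max(1,\lceil\zeta_v^2/\tau^2\rceil)$, and match $S(f)\setminus S(\hat f)$ with $S(\hat f)\setminus S(f)$ arbitrarily. A matched pair has $\hat f_j\ge\hat f_i$. Writing $P=P_{ij}(a)$, we get

$$f_i-f_j\le\tau\sum_{v\in\operatorname{sep}(i,j)}s_v\sqrt{a_v}+2\tau P\le\tau\sqrt P\sum_{v\in\operatorname{sep}(i,j)}\sqrt{s_v}+2\tau P\le9\tau P.$$

The last step holds because the scales are powers of two not exceeding $P$, each occurs at most twice, and $2/(1-2^{-1/2})<7$. Hence $\Delta(f,\hat f)\le m(a)$.

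Put $\alpha_v=\lceil|\Lambda_v|\rceil$. For integers $k\ge1$, we have $\mathbb P\{a_v>k\}\le2e^{-2k}\le e^{-k}=\mathbb P\{\alpha_v>k\}$. Independence and monotonicity give

$$\mathbb E\,\Delta(f,\hat f)\le\mathbb E\,m(\alpha). \tag{7}$$

**Step 2: the auxiliary noise reverses many close pairs.** Condition on $\alpha$ and fix $m(\alpha)$ disjoint close pairs. For one such pair, let $v$ attain $P_{ij}(\alpha)$. The following events are conditionally independent:

- $|\Lambda_v|\ge\alpha_v/2$, which has probability at least $1/3$;
- the sign of $\Lambda_v$ favors $j$, which has probability $1/2$;
- the other clusters contribute a nonnegative amount to $W_j-W_i$, which has probability at least $1/2$ by symmetry.

If all three occur, then $W_j-W_i\ge10\tau P_{ij}(\alpha)>f_i-f_j$. So $i$ or $j$ lies in $S(f)\triangle S(f+W)$. Summing over the disjoint pairs gives

$$\mathbb E\,m(\alpha)\le24\,\mathbb E\,\Delta(f,f+W). \tag{8}$$

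**Step 3: pass to two independent copies.** Suppose that $i\in S(f)\setminus S(f+W)$ and $j\in S(f+W)\setminus S(f)$. Then $f_i>f_j$ and $W_j>W_i$, so $f_i-W_i>f_j-W_j$. Hence $i\in S(f-W)$ or $j\notin S(f-W)$. In either case, one of the two lies in $S(f+W)\triangle S(f-W)$. Matching such pairs gives $\Delta(f,f+W)\le2\Delta(f+W,f-W)$.

Let $W'$ be an independent copy of $W$. The triangle inequality and the symmetry of $W$ give

$$\mathbb E\,\Delta(f,f+W)\le4\,\mathbb E\,\Delta(f+W,f+W'). \tag{9}$$

**Step 4: resample one cluster at a time.** Fix all variables except $\Lambda_v$. Let $N(z)=|S(f+W)\cap v|$ when $\Lambda_v=z$. Changing $z$ preserves the order inside $v$ and the order outside $v$. So $N$ is nondecreasing, and resampling $\Lambda_v$ replaces exactly $|N(\Lambda_v)-N(\Lambda_v')|$ members of the top $K$. Moreover,

$$\begin{aligned}\mathbb E|N(\Lambda_v)-N(\Lambda'_v)|&=\int2\,\mathbb P\{\Lambda_v<z\}\,\mathbb P\{\Lambda_v>z\}\,dN(z)\\&\le\int e^{-|z|}\,dN(z)=2\,\frac{d}{dt}\Big|_{t=0}\mathbb E\,N(\Lambda_v+t).\end{aligned}$$

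Averaged over the other variables, the right side equals $40\tau s_v\mathbf 1_v^\top J(f)\mathbf 1_v$, by bounded convergence. The triangle inequality and Lemma 3.2(b) give

$$\mathbb E\,\Delta(f+W,f+W')\le40\tau\sum_{i<j}\kappa_{ij}(f)\sum_{v\in\operatorname{sep}(i,j)}s_v\le320\,\tau\sum_{i<j}\kappa_{ij}(f)R_{ij}.$$

Combining this with (7), (8) and (9) proves the lemma. ∎

We now prove (6). The event $\|g\|>2\sqrt D$ has probability at most $e^{-D/2}$. Condition on $\hat Y$ and on a value of $g$ outside this event. Almost surely, $f=Xq+b$ has distinct entries.

By (5), $\hat f-f=H\zeta$ with $\zeta=(\hat Z-Z)q$. The $\zeta_v$ are independent. Since $2^{-B}\|q\|/\sqrt D\le\tau$, Hoeffding's inequality gives the tail bound required by Lemma C.2. That lemma also allows the numerical error of Section 3.3.

The bound of Lemma C.2 is nonnegative, so we may integrate it over all $g$. Applying (4) to the Laplacian $\bar J$, and then Lemma C.1, gives

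$$\mathbb E\,\Delta(f,\hat f)\le61440\,\frac\tau\sigma\,K\sqrt{2\ln\frac nK}+Ke^{-D/2}.$$

Since $\tau/\sigma\le2^{1-B}/\rho$, this is (6). ∎

## D The Proof of Theorem 3.6

Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail. Put $p=K/(280n)$ and define $t$ by $\bar\Phi(t)=p$. Then $t\ge2$ and $t^2=\Theta(\ln(en/K))$, so we may assume $D\ge32t^4$. The ratio $\phi/\bar\Phi$ is increasing, and its value at $t$ lies in $[t,2t]$. Hence

$$\phi(t)\ge pt,\qquad\bar\Phi(t-s)\le p\,e^{2ts}\quad\text{for }s\ge0. \tag{10}$$

We use two standard bounds for a uniform unit vector $u$ and a fixed unit vector $u'$:

$$\mathbb E\,e^{\lambda\langle u,u'\rangle}\le e^{\lambda^2/(2D)},\qquad\mathbb P\{\|u-u'\|\le\epsilon\}\le\epsilon^{D-1}. \tag{11}$$

**Step 1: the datasets.** Let $a=(a_1,\dots,a_{n-K})$ consist of independent uniform unit vectors. Let $\mathcal F$ be the event that they are pairwise at distance at least $1/n$ and that

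$$\sum_{j\ne i}e^{4t^2|\langle a_i,a_j\rangle|}\le7n\quad\text{for all }i. \tag{12}$$

Given $a_i$, the summands are independent, and their second moments are at most 6 by (11). By Chebyshev's inequality, the condition fails for a given $i$ with probability at most $1/(3n)$. The separation condition fails with probability at most $n^{3-D}\le1/6$. Thus $\mathbb P(\mathcal F)\ge1/2$.

Let $\sigma=(2nD/\delta)^{c}$ for a large constant $c$. For $a\in\mathcal F$, the dataset consists of the vectors $2t\sigma a_i$, rounded to integer points, and the $K$ *anchors* $e_1,2e_1,\dots,Ke_1$. These points are distinct, and their coordinates have absolute value at most $2^w$.

Take $q=\sigma g$ and divide the scores by $2t\sigma^2$. Up to an error of $(nD)^{O(1)}(1+\|g\|)/\sigma$, vector $i$ has score $\langle a_i,g\rangle-t$ and every anchor has score 0. Each $\langle a_i,g\rangle$ has a bounded density. So outside an event of probability $\delta$, every vector $i$ beats all anchors if $\langle a_i,g\rangle>t$, and loses to all of them otherwise.

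Let $O_i(a)$ be the event that $\langle a_i,g\rangle>t$ and fewer than $K$ other indices $j$ have $\langle a_j,g\rangle>t$. At most $K$ of these events occur together. Outside the exceptional event, $i$ is a true neighbor if $O_i(a)$ occurs, and it is not one if $\langle a_i,g\rangle\le t$.

**Step 2: moving a vector changes the answers.** We claim that for $a\in\mathcal F$ and any unit vector $a_i'$,

$$\mathbb P_g\{O_i(a),\ \langle a_i',g\rangle\le t\}\ge\frac p{40}\min\bigl(t\|a_i-a_i'\|,1\bigr). \tag{13}$$

Put $s=\frac12\min(\|a_i-a_i'\|,1/t)$, and condition on $\langle a_i,g\rangle=z\in(t,t+s]$. For $j\ne i$ and $r=\langle a_i,a_j\rangle$, the conditional probability that $\langle a_j,g\rangle>t$ is at most $2p\,e^{4t^2|r|}$. For $|r|\le1/2$, this holds because the probability is at most $\bar\Phi(t-2t|r|)$ and (10) applies. For $|r|>1/2$, the bound is at least 1, since (10) gives $pe^{2t^2}\ge\bar\Phi(0)=1/2$. By (12) and Markov's inequality, $O_i(a)$ fails with conditional probability at most $14pn/K=1/20$.

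Write $a_i'=a_i\cos\theta+u\sin\theta$, where $\theta\in[0,\pi]$ and $u\perp a_i$ is a unit vector. The event $\langle u,g\rangle\le-1$ has conditional probability above $0.15$. It implies $\langle a_i',g\rangle\le t$, because $s\le\sin\theta$ when $\theta\le\pi/2$, and $\cos\theta<0$ otherwise. So the event in (13) has conditional probability at least $1/10$. On $(t,t+s]$, the density of $z$ is at least $\phi(t)/2\ge pt/2$. This proves (13).

**Step 3: counting.** By averaging, fix the randomness of the data structure so that its expected loss of recall, over $a\in\mathcal F$ and $g$, is at most $\delta$. The set of $a\in\mathcal F$ with loss at most $2\delta$ has probability at least $1/4$. Hence a subset $\mathcal A$ of probability at least $2^{-\mathcal S-3}$ shares a single code.

For $a,a'\in\mathcal A$, the expected number of true neighbors for $a$ that are not true neighbors for $a'$ is at most $4\delta K$, by the triangle inequality. The two exceptional events contribute at most $2\delta K$. So the left sides of (13) sum to at most $6\delta K$, and

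$$\sum_i\min\bigl(t\|a_i-a_i'\|,1\bigr)\le C_1\delta n \tag{14}$$

for an absolute constant $C_1$.

Fix $a'\in\mathcal A$. If (14) holds, there is a set $I$ of at least $n-K-C_1\delta n$ indices with $\sum_{i\in I}\|a_i-a_i'\|\le C_1\delta n/t$. Take $\lambda=Dt/\delta$. By (11),

$$\mathbb E\,e^{-\lambda\|a_i-a_i'\|}\le\int_0^\infty\lambda e^{-\lambda\epsilon}\epsilon^{D-1}\,d\epsilon\le(\delta/t)^{D-1}.$$

The exponential Markov inequality and a union bound over $I$ give

$$2^{-\mathcal S-3}\le\mathbb P(\mathcal A)\le2^n\,e^{C_1Dn}\,(\delta/t)^{(D-1)(n-K-C_1\delta n)}.$$

Taking logarithms and using $t^2=\Theta(\ln(en/K))$ proves the theorem. ∎
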